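# A Distribution-Free Moreau Envelope Theory for Benign Overfitting in Arbitrary Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complexity-based generalization bound can prove that a noisy interpolator is consistent only if it loses no constant factor. The Moreau envelope theory of Zhou et al. (2022) reaches this precision for linear predictors on Gaussian features. We prove a Moreau envelope bound with constant one for every data distribution, every class of scalar- or vector-valued predictors, and every nonnegative continuous loss. The Moreau envelope is replaced by an explicit minorant, the *anchored envelope*. For convex losses it touches the Moreau envelope at a reference predictor, and we show that it cannot be improved. It follows that whenever the Gaussian optimistic rate predicts consistency, consistency holds in $L_1$ for every feature distribution and every class, provided the label noise has no gap at zero. For independent scalar noise, this proviso is necessary and sufficient. We apply the result to minimum-norm interpolation with arbitrary norms and with deep ReLU networks. The main tool, which takes the place of the Gaussian minimax theorem, is a contraction principle for empirical processes that needs no symmetrization.

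## 1 Introduction

Predictors that fit noisy labels exactly can still generalize, and it was at first doubted that uniform convergence could account for this (Nagarajan and Kolter, 2019). For linear regression with Gaussian features, it can. Uniformly over a class with Rademacher complexity $\mathcal R_n$, the population and empirical square losses obey the optimistic rate
$$\sqrt{L(h)}\le\sqrt{\hat L(h)}+\mathcal R_n+o(1) \tag{1}$$
(Koehler et al., 2021; Zhou et al., 2021). In benign problems, the smallest norm ball that contains an interpolator has complexity asymptotic to the noise level $\sigma$, and (1) yields consistency. Any larger constant in front of $\mathcal R_n$ would destroy the argument. Zhou et al. (2022) traced (1) to a general inequality between the training loss and the population Moreau envelope.

These results rest on the Gaussian minimax theorem. Zhou et al. (2022) name the two resulting obstacles to a theory for kernels and networks: the features must be Gaussian, and the prediction must be a single linear form. Classical tools have neither restriction, but they begin with symmetrization, which already loses a constant. This leaves a basic question. Is "complexity equal to the noise level implies consistency" a property of Gaussian linear models, or a general law of learning?

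We show that it is a general law, and we determine its exact form. Let $h^\sharp$ be the optimal predictor and $\sigma^2=L(h^\sharp)$. Inequality (1) is false in general. Informally, what holds for every distribution and every class is
$$\frac1\sigma\,\mathbb E\big[(y-h^\sharp(x))(y-h(x))\big]_+\le\sqrt{\hat L(h)}+\mathcal R_n+o(1), \tag{2}$$
where $\mathcal R_n$ uses the normalized residuals in place of random signs. The content of (2) lies in the positive part. If $h^\sharp$ is the regression function and the positive part is removed, the left side equals $\sigma$ for every $h$. With it, the left side exceeds $\sigma$ as soon as labels can fall strictly between $h^\sharp(x)$ and $h(x)$. So when the right side tends to $\sigma$ and the noise has mass near zero, $h$ must approach $h^\sharp$.

Inequality (2) and its Moreau envelope counterpart for general losses both come from one comparison theorem: composing a class with nondecreasing 1-Lipschitz maps does not enlarge its Poissonized empirical process. The same theorem removes the factor of two from the classical margin bound for kernel methods. We also construct classes on which our bounds are attained. Hence the difference between (1) and (2) is exactly the cost of giving up the Gaussian assumption.

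## 2 Related Work

Uniform convergence of interpolators was proposed by Zhou, Sutherland and Srebro (2020) and proved for Gaussian linear regression by Koehler et al. (2021), who asked for extensions to non-Gaussian data and to deep networks. Zhou et al. (2021, 2022) developed it into optimistic rates and the Moreau envelope theory. Zhou et al. (2023) treat square-root Lipschitz losses and weight-tied networks, and show that the Gaussian bound can fail for other features with the same covariance. Two recent preprints (arXiv:2612.20278 and arXiv:2612.44434) extend the Gaussian minimax theorem to matrix variables, still with a Gaussian design. The optimistic rates of Srebro, Sridharan and Tewari (2010) hold for all classes and distributions, but lose constant and logarithmic factors.

For non-Gaussian features, benign overfitting has been established by analyzing particular estimators. The $\ell_2$ case is studied by Bartlett et al. (2020), Shamir (2022), and Lecué and Shang (2022), and the $\ell_q$ case by Adamczak et al. (2026). Kur and Bizeul (2026) study 2-uniformly convex norms. The closest result to our Section 6 is that of Barzilai and Shamir (2026), which covers general norms in well-specified linear models with independent sub-Gaussian coordinates. These works obtain $L_2$ rates from the structure of their models. We obtain $L_1$ consistency without linearity, independent coordinates, or a well-specified model. For networks, Frei, Chatterji and Bartlett (2022) and Kornowski, Yehudai and Shamir (2023) analyze two-layer classifiers on specific distributions.

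Our comparison theorem is a relative of the Rademacher contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), and the case analysis in Lemma 6 is in the spirit of its proof. Poissonization is classical (van der Vaart and Wellner, 1996), as is interpolation between infinitely divisible laws (Houdré, Pérez-Abreu and Surgailis, 1998). We are not aware of an earlier statement of Theorem 2. For networks we use the layer-peeling argument of Golowich, Rakhlin and Shamir (2018).

## 3 Problem Formulation

**Learning setting.** Let $z_i=(x_i,y_i)$, $i\ge1$, be i.i.d. from an arbitrary distribution $\mathcal D$. The learner sees $z_1,\dots,z_n$. We write $Pg=\mathbb E g(z)$ and $P_ng=\frac1n\sum_{i\le n}g(z_i)$. A predictor is a square-integrable map $h$ from inputs to $\mathbb R^k$, and $\mathcal F$ is any class of predictors. A loss is a measurable function $f(u,y)\ge0$ that is continuous in $u\in\mathbb R^k$. Set
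$$L_f(h)=\mathbb E f(h(x),y),\qquad \hat L_f(h)=\frac1n\sum_{i=1}^n f(h(x_i),y_i).$$
The Euclidean norm is $|\cdot|$, the $L_2(\mathcal D)$ norm is $\|\cdot\|_2$, and $t_+=\max(t,0)$.

**Complexity.** Let $N$ be Poisson with mean $n$ and independent of the data. Define
$$\Xi_ng=\frac1{\bar n}\Big(\sum_{i=1}^N g(z_i)-nPg\Big),\qquad \bar n=\mathbb E\min(N,n).$$
This is a Poissonized version of $(P_n-P)g$, and $1-(2\pi n)^{-1/2}\le\bar n/n\le1$. A *weight* is a square-integrable function $a(z)\in\mathbb R^k$. We measure a class through the linear process $h\mapsto\Xi_n\langle a,h\rangle$. The Poisson sample size enters only here.

For high-probability statements we use the conditional value at risk (Rockafellar and Uryasev, 2000),
$$T_\delta(Z)=\inf_{t\in\mathbb R}\big\{t+\mathbb E(Z-t)_+/\delta\big\},\qquad 0<\delta\le1,$$
which is the mean of the top $\delta$-fraction of $Z$.

**Measurability.** As usual, we assume that suprema of empirical processes are unchanged when restricted to a fixed countable subclass. For the networks and examples below, this follows from continuity in the parameters.

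## 4 Moreau Envelope Generalization Theory

The Moreau envelope charges a quadratic price for moving a prediction. The anchored envelope charges a linear price, and only in one direction.

**Definition 1.** For $\lambda>0$ and a weight $a$, the *Moreau envelope* and the *anchored envelope* of $f$ are
$$f_\lambda(u,y)=\inf_w\big\{f(w,y)+\lambda|w-u|^2\big\},$$
$$f^a_\lambda(u,z)=\inf_w\big\{f(w,y)+\langle a(z),w-u\rangle_+\big\}-\frac{|a(z)|^2}{4\lambda}.$$
We write $L_{f_\lambda^a}(h)=\mathbb E f_\lambda^a(h(x),z)$. If $f$ is convex in $u$, the weight *anchored at* a predictor $h^\sharp$ is $a(z)=-\nabla f_\lambda(h^\sharp(x),y)$.

**Lemma 1.** We always have $f_\lambda^a\le f_\lambda$. If $f$ is convex and $a$ is anchored at $h^\sharp$, then
$$f_\lambda^a(u,z)\ge f_\lambda(h^\sharp(x),y)-\langle a(z),u-h^\sharp(x)\rangle .$$
If moreover $y\in\mathbb R^k$ and $f(y,y)=0$, the term $\langle a(z),u-y\rangle_+$ can be added to the right side.

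Thus the two envelopes have the same value and gradient at the anchor. Our generalization bound, proved in Appendix C, is the following.

**Theorem 1.** Fix $\lambda>0$, a weight $a$, and $\delta\in(0,1/2)$. Suppose that $C_\delta:\mathcal F\to[0,\infty)$ satisfies
$$T_\delta\Big(\sup_{h\in\mathcal F}\Big\{\Xi_n\langle a,h\rangle-\frac{\lambda C_\delta(h)^2}{n}\Big\}\Big)\le\frac{\|a\|_2^2}{4\lambda}. \tag{3}$$
Then with probability at least $1-2\delta$, every $h\in\mathcal F$ satisfies
$$L_{f^a_\lambda}(h)\le\hat L_f(h)+\frac{\lambda C_\delta(h)^2}{n}+\epsilon_\delta,\qquad \epsilon_\delta=\sqrt{\frac{2\,\mathbb E f(0,y)^2\log(1/\delta)}{n}}. \tag{4}$$

Inequality (4) has the form of Theorem 1 of Zhou et al. (2022), with $f^a_\lambda$ in place of $f_\lambda$. It requires no boundedness, hypercontractivity, or VC condition.

**Remark 1.** Since $\|a\|_2C/\sqrt n\le\|a\|_2^2/4\lambda+\lambda C^2/n$, condition (3) asks only that $\Xi_n\langle a,h\rangle\le\|a\|_2C_\delta(h)/\sqrt n$ in the sense of $T_\delta$. If $x$ is centered Gaussian and independent of a scalar weight $a$, the process $\Xi_n(a\langle w,\cdot\rangle)$ has the law of $\langle w,x\rangle$ times the independent factor $(\sum_{i\le N}a(z_i)^2)^{1/2}/\bar n\approx\|a\|_2/\sqrt n$. So $C_\delta$ plays the role of the Gaussian width functional of Zhou et al. (2022), with the same normalization.

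### 4.1 Contraction Without Symmetrization

Call $\psi:\mathbb R\to\mathbb R$ a *monotone contraction* if it is nondecreasing, 1-Lipschitz, and $\psi(0)=0$. Given a jointly measurable family $(\psi_z)$ of monotone contractions, write $\psi(g)$ for the function $z\mapsto\psi_z(g(z))$.

**Theorem 2.** Let $(g_t)$ be a family of integrable functions and $(\pi_t)$ a family of real numbers. For every nondecreasing convex $\Phi:\mathbb R\to\mathbb R$,
$$\mathbb E\,\Phi\Big(\sup_t\big\{(P_n-P)\psi(g_t)-\pi_t\big\}\Big)\le\mathbb E\,\Phi\Big(\sup_t\big\{\Xi_ng_t-\pi_t\big\}\Big). \tag{5}$$
In particular, the two suprema are ordered in expectation and in $T_\delta$.

Like the Gaussian minimax theorem, this bounds a nonlinear process by a linear one, allows arbitrary offsets, and transfers tail bounds. It places no condition on the distribution.

## 5 Applications

### 5.1 Regression with Convex Losses

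**Corollary 1.** Let $f$ be convex with $f(y,y)=0$ and $\mathbb E f(0,y)^2<\infty$. Let $h^\sharp$ minimize $L_{f_\lambda}$ over a convex set of predictors containing $\mathcal F$, and let $a$ be anchored at $h^\sharp$. Under (3), with probability at least $1-2\delta$, every $h\in\mathcal F$ satisfies
$$\mathbb E\langle a(z),h(x)-y\rangle_+\le\hat L_f(h)+\frac{\lambda C_\delta(h)^2}{n}+\epsilon_\delta-L_{f_\lambda}(h^\sharp).$$

The right side is the bound that the Gaussian theory gives for the excess risk $L_{f_\lambda}(h)-L_{f_\lambda}(h^\sharp)$. For example, if $f$ is the absolute loss, then $f_\lambda$ is a Huber loss and $a$ is $2\lambda(y-h^\sharp(x))$ clipped to $[-1,1]$. The left side is then positive whenever labels fall strictly between $h^\sharp(x)$ and $h(x)$ with positive probability.

### 5.2 Classification with Margin Losses

Monotone Lipschitz losses, such as the hinge, logistic, and ramp losses, need no envelope.

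**Corollary 2.** Let $y\in\{\pm1\}$ and $f(u,y)=\ell(yu)$, where $\ell$ is nonincreasing and $M$-Lipschitz. Then
$$\mathbb E\sup_{h\in\mathcal F}\big\{L_f(h)-\hat L_f(h)\big\}\le M\,\mathbb E\sup_{h\in\mathcal F}\Xi_n(yh),$$
and the same holds with $T_\delta$ in place of $\mathbb E$. For the ball of radius $B$ in the space of a kernel $K$, the right side is at most $(n/\bar n)\,MB\sqrt{\mathbb E K(x,x)/n}$.

The standard argument (Bartlett and Mendelson, 2002) has $2$ in place of $n/\bar n$. Zhou et al. (2022) removed this factor for Gaussian features.

### 5.3 Kernels and Deep Networks

Let $x$ lie in a separable Hilbert space. A network of depth $D$ is
$$h(x)=W_D\,\mathrm{relu}\big(W_{D-1}\cdots\mathrm{relu}(W_1x)\big),$$
with scalar output and arbitrary finite widths. We identify it with its weights and put $\|h\|=\prod_j\|W_j\|_F$. Depth one gives linear and kernel predictors.

**Lemma 2.** Let $a\neq0$ be a scalar weight with $\mathbb E a^4|x|^4<\infty$, and let $\Sigma_a=\mathbb E[a^2xx^T]$. Put $S_D=\sup_{\|h\|\le1}\Xi_n(ah)$, with the supremum over networks of depth $D$. Then
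$$n\,T_\delta(S_D^2)\le V_\delta:=\frac{n^2}{\bar n^2}\Bigg[\operatorname{Tr}\Sigma_a+\sqrt{\frac{2^{D-1}}{\delta}\Big(2\operatorname{Tr}(\Sigma_a^2)+\frac{\mathbb E a^4|x|^4}{n}\Big)}\Bigg].$$
Moreover, $C_\delta(h)^2=\|h\|^2V_\delta/\|a\|_2^2$ satisfies (3) over all networks of depth $D$.

When $\Sigma_a$ has large effective rank, depth affects only the lower-order term.

## 6 Benign Overfitting

In this section $y\in\mathbb R^k$ is square-integrable, and $L,\hat L$ refer to the square loss. Let $h^\sharp$ minimize $L$ over some convex set of predictors containing $\mathcal F$. It may be the regression function, or the best linear predictor in a misspecified model. Put $r=y-h^\sharp(x)$ and $\sigma^2=\mathbb E|r|^2>0$, and define
$$\mathcal R_n(\mathcal F)=\mathbb E\sup_{h\in\mathcal F}\Xi_n\langle r/\sigma,h\rangle,\qquad \Gamma(h)=\mathbb E_z\langle r,h(x)-y\rangle_+ .$$
For independent scalar Gaussian noise, $\mathcal R_n$ is the usual Gaussian complexity up to a factor $1+O(n^{-1/2})$, by Lemma 5.

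**Theorem 3.** Let $\hat h$ be any estimator, let $\eta\ge0$, and let $A$ be the event that $\hat h\in\mathcal F$ and $\hat L(\hat h)\le\eta$. Fix $h_0\in\mathcal F$ and put $\tau^2=\mathbb E\langle r,y-h_0(x)\rangle^2$. Then
$$\mathbb E\big[\Gamma(\hat h)\mathbf 1_A\big]\le\sigma\big(\sqrt\eta+\mathcal R_n(\mathcal F)-\sigma\big)+\sigma^2\Pr(A^c)+\frac{\tau}{\sqrt n}. \tag{6}$$

This is a uniform statement, because $\hat h$ may be the worst predictor in $\mathcal F$ with training error at most $\eta$. To turn $\Gamma$ into a distance, we need labels near $h^\sharp(x)$.

**Definition 2.** The noise has *no gap*, with parameters $q,\rho>0$, if for almost every $x$ the conditional law of $r$ is at least $q$ times Lebesgue measure on $\{|r|\le\rho\}$.

Such noise may be skewed and heteroskedastic, and its conditional mean need not vanish.

**Lemma 3.** If the noise has no gap, then $\Delta(h)=\mathbb E_x|h(x)-h^\sharp(x)|$ satisfies
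$$\Gamma(h)\ge c_kq\,\min\big\{\Delta(h)^{k+2},\ \rho^{k+1}\Delta(h)\big\},$$
where $c_k>0$ depends only on $k$, and $c_1=1/6$.

Together these results give the principle announced in the introduction. *Suppose the noise has no gap, $\tau=O(1)$, and $\Pr(A)\to1$. If $\sqrt\eta+\mathcal R_n\le\sigma+o(1)$, then $\Delta(\hat h)\to0$ in probability.* Here $k,q,\rho$ are fixed and $\sigma$ is bounded.

Convergence in $L_2$ follows if the $L_1$ and $L_2$ norms are uniformly equivalent on $\mathcal F-h^\sharp$. If $|h^\sharp|\le M$, it also follows after projecting predictions onto the ball of radius $M$, which gives squared error at most $2M\Delta(\hat h)$.

In the next two corollaries the problem varies with $n$. We assume that $k$ is fixed, that $\mathbb E|r|^4=O(1)$, and that the noise has no gap with fixed parameters. A *near-minimal interpolator* has zero training error and norm within a factor $1+o(1)$ of the infimum over interpolators.

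**Corollary 3 (Arbitrary norms).** Let $\mathcal H$ be a normed space of predictors, and let $h^\sharp$ minimize $L$ over $\mathcal H$. For $u\in(\mathbb R^k)^n$, put $\|u\|_*=\sup_{\|h\|\le1}\sum_{i\le n}\langle u_i,h(x_i)\rangle$. Suppose there are numbers $\kappa_n>0$ with
$$\Pr\big(\|u\|_*\ge\kappa_n|u|\text{ for all }u\big)\to1,\qquad \mathbb E\|(r_i)_{i\le n}\|_*\le(\sigma+o(1))\kappa_n\sqrt n,\qquad \kappa_n\|h^\sharp\|=o(\sqrt n).$$
Then every near-minimal interpolator satisfies $\Delta(\hat h)\to0$ in probability.

Approximately Euclidean dual geometry is also the mechanism in Lecué and Shang (2022) and Barzilai and Shamir (2026). Corollary 3 shows that a condition of this kind on the training sample suffices. No separate estimate of the interpolator on fresh inputs is needed.

**Corollary 4 (Deep networks).** Fix a depth $D\ge1$, and let $k=1$ and $|x|\le1$. Let $h^\sharp$ be the regression function or, if $D=1$, the best linear predictor. Assume the following.

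1. The smallest eigenvalue of $(\langle x_i,x_j\rangle)_{i,j\le n}$ tends to $1$ in probability.
2. Some network $h_0$ of depth $D$ has $\|h_0\|=o(\sqrt n)$ and $\mathbb E(h_0(x)-h^\sharp(x))^4\to0$.
3. If $D\ge2$, some vector $e$ with $|e|=o(n^{1/4})$ satisfies $\langle e,x\rangle=1$ almost surely.

Then every near-minimal interpolating network of depth $D$ satisfies $\Delta(\hat h)\to0$ in probability.

For example, fix any law of $(s,y)$ with $s$ in a finite-dimensional unit ball, $\mathbb E y^4<\infty$, and noise with no gap. Take the junk-feature input
$$x=\big(\beta s,\ \beta,\ \sqrt{1-2\beta^2}\,\omega\big),\qquad\beta=n^{-1/5}.$$
Here $\omega$ is any independent unit vector whose Gram matrix satisfies the first condition, such as a uniform one-hot vector in dimension $n^3$. For $D\ge2$, the second condition follows from universal approximation (Leshno et al., 1993), since each fixed approximant has norm $O(1/\beta)$. So these networks are consistent for every such regression function.

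## 7 Sharpness

We now show that the anchored envelope is the best possible distribution-free replacement for the Moreau envelope. Linear predictors on one-hot features already witness this.

**Theorem 4.** Let $k=1$, let $x$ be uniform on $\{1,\dots,n^3\}$, and let $y$ be independent of $x$ with a fixed law. Put $h^\sharp=0$, and fix any $v\in\mathbb R$.

(a) Let $f$ be convex with $\mathbb E f(0,y)^2<\infty$, and fix $\lambda$ and $\delta$. Let $a$ be anchored at $0$, and assume $\mathbb E a=0$, so that $h^\sharp$ minimizes $L_{f_\lambda}$. There are a functional $C_\delta$ satisfying (3) and an estimator $\hat h$, equal to $v$ off the training inputs, such that
$$\hat L_f(\hat h)+\frac{\lambda C_\delta(\hat h)^2}{n}\longrightarrow\mathbb E f_\lambda^a(v,z)\quad\text{in probability.}$$

(b) Let $\mathbb E y=0$ and $0<\mathbb E y^4<\infty$, and put $\gamma(v)=\mathbb E(y(v-y))_+$. There are convex classes $\mathcal F_n\ni0$ and an estimator $\hat h$, equal to $v$ off the training inputs, that interpolates and lies in $\mathcal F_n$ with probability tending to one, such that
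$$\sigma\big(\mathcal R_n(\mathcal F_n)-\sigma\big)\le\gamma(v)+o(1)\le\Gamma(\hat h)+o(1).$$

Part (a) shows that (4) is attained at every test prediction $v$, and part (b) does the same for (6). With Gaussian noise, $\gamma(v)=O(|v|^3)$, while the excess risk of $\hat h$ is at least $v^2-o(1)$. Hence (1) fails for small $v$, and the cube in Lemma 3 is unavoidable.

**Corollary 5.** Fix a mean-zero scalar noise $\xi$ with $0<\mathbb E\xi^4<\infty$, and consider models $y=h^\sharp(x)+\xi$ with $\xi$ independent of $x$. The following are equivalent.

1. For all sequences of such models and all classes $\mathcal F_n\ni h^\sharp$ with $\mathcal R_n(\mathcal F_n)\le\sigma+o(1)$, every estimator that interpolates within $\mathcal F_n$ with probability tending to one has $\Delta(\hat h)\to0$ in probability.
2. For every $t>0$, both $\Pr(0<\xi<t)$ and $\Pr(-t<\xi<0)$ are positive.

In particular, the principle fails for uniform binary labels.

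**Remark 2 ($L_1$ cannot be replaced by $L_2$).** In Theorem 4(b) with $v=0$, add to $\mathcal F_n$ the segment $\{tn^2\mathbf 1_{\{1\}}:0\le t\le1\}$. This changes $\mathcal R_n$ by $O(1/n)$. With probability tending to one, $\hat h+n^2\mathbf 1_{\{1\}}$ still interpolates, and its excess risk is at least $n$.

**Remark 3 (Theorem 2 is exact).** Let $z$ be uniform on $m$ points, and consider the functions $s+(t-s)\mathbf 1_S$ with $|S|\le n$. Take $\Phi$ to be the identity, $\pi=0$, and $\psi$ an arbitrary function. As $m\to\infty$, the two sides of (5) tend to $(\psi(t)-\psi(s))_+$ and $(t-s)_+$. So $\psi$ must be nondecreasing and 1-Lipschitz, and $\bar n$ cannot be increased for any $n$.

## 8 Discussion

The explanation of benign overfitting by uniform convergence does not depend on Gaussian features or linear predictors. For continuous labels, it is enough that the class can fit the noise at the smallest possible complexity.

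Our theory does not subsume the Gaussian one. It loses curvature away from the anchor, so it does not give exact risks in the proportional regime. It also does not prove consistency for discrete labels. Section 7 shows that both limitations are unavoidable for this measure of complexity, although adding Gaussian noise to class labels closes the gap without changing the regression function.

It would be useful to know which properties of a class restore quadratic growth. It also remains to determine when trained networks reach the nearly minimal norm that Corollary 4 requires.

## References

- R. Adamczak, G. Lecué, Z. Shang, M. Strzelecka (2026). Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350.
- P. Bartlett, P. Long, G. Lugosi, A. Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
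- P. Bartlett, S. Mendelson (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*.
- D. Barzilai, O. Shamir (2026). Benign overfitting for general norms and distributions. arXiv:2609.33675.
- S. Frei, N. Chatterji, P. Bartlett (2022). Benign overfitting without linearity. *COLT*.
- N. Golowich, A. Rakhlin, O. Shamir (2018). Size-independent sample complexity of neural networks. *COLT*.
- C. Houdré, V. Pérez-Abreu, D. Surgailis (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.*
- F. Koehler, L. Zhou, D. Sutherland, N. Srebro (2021). Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting. *NeurIPS*.
- G. Kornowski, G. Yehudai, O. Shamir (2023). From tempered to benign overfitting in ReLU neural networks. *NeurIPS*.
- G. Kur, P. Bizeul (2026). Minimum norm interpolation via the local theory of Banach spaces: the role of 2-uniform convexity. arXiv:2603.28956.
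- G. Lecué, Z. Shang (2022). A geometrical viewpoint on the benign overfitting property of the minimum $\ell_2$-norm interpolant estimator and its universality. arXiv:2203.05873.
- M. Ledoux, M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*.
- V. Nagarajan, Z. Kolter (2019). Uniform convergence may be unable to explain generalization in deep learning. *NeurIPS*.
- R. T. Rockafellar, S. Uryasev (2000). Optimization of conditional value-at-risk. *Journal of Risk*.
- O. Shamir (2022). The implicit bias of benign overfitting. *COLT*.
- N. Srebro, K. Sridharan, A. Tewari (2010). Optimistic rates for learning with a smooth loss. arXiv:1009.3896.
- A. van der Vaart, J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
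- L. Zhou, D. Sutherland, N. Srebro (2020). On uniform convergence and low-norm interpolation learning. *NeurIPS*.
- L. Zhou, F. Koehler, D. Sutherland, N. Srebro (2021). Optimistic rates: a unifying theory for interpolation learning and regularization in linear regression. arXiv:2112.04470.
- L. Zhou, F. Koehler, P. Sur, D. Sutherland, N. Srebro (2022). A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. *NeurIPS*. arXiv:2210.12082.
- L. Zhou, Z. Dai, F. Koehler, N. Srebro (2023). Uniform convergence with square-root Lipschitz loss. arXiv:2306.13188.
- A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures. arXiv:2612.20278.
- A convex Gaussian min-max theorem for matrix variables. arXiv:2612.44434.

## A Organization of the Appendices

Appendix B collects facts about $T_\delta$ and Poissonization. Appendices C, D, E and F prove the results of Sections 4, 5, 6 and 7, respectively.

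## B Preliminaries

Directly from its definition, $T_\delta$ is monotone and satisfies $T_\delta(\alpha Z+\beta)=\alpha T_\delta(Z)+\beta$ for $\alpha>0$.

**Lemma 4.** If $Z$ has an integrable negative part, then:

1. $\Pr(Z>T_\delta(Z))\le\delta$.
2. $\mathbb E Z\le T_\delta(Z)\le\mathbb E Z+\sqrt{\operatorname{Var}(Z)/\delta}$.
3. $|T_\delta(Z)-c|\le\mathbb E|Z-c|/\delta$ for every constant $c$.

*Proof.* If $s>T_\delta(Z)$, choose $t$ with $t+\mathbb E(Z-t)_+/\delta<s$. Markov's inequality gives $\Pr(Z\ge s)\le\delta$, which proves the first claim.

The lower bound in the second claim follows from $t+(Z-t)_+/\delta\ge Z$. For the upper bound, take $t=\mathbb E Z+s$, use $(Z-t)_+\le(Z-\mathbb E Z)^2/4s$, and optimize over $s>0$.

For the third claim, take $t=c$ in one direction and use $T_\delta(Z)\ge\mathbb E Z$ in the other. ∎

**Lemma 5.** Let $\theta_n=\Pr(N=n)$, so that $\theta_n\le(2\pi n)^{-1/2}$ by Stirling's formula. Then $\bar n=n(1-\theta_n)$, and the following hold.

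1. If $\mathcal E$ is the $\sigma$-field generated by the symmetric functions of $z_1,\dots,z_n$, then $\mathbb E[\Xi_ng\mid\mathcal E]=(P_n-P)g$ for every integrable $g$.
2. If $Pg_t=0$ for all $t$, then
$$\mathbb E\sup_tP_ng_t\le\mathbb E\sup_t\Xi_ng_t\le\frac{1+\theta_n}{1-\theta_n}\,\mathbb E\sup_tP_ng_t .$$

*Proof.* The identity $j\Pr(N=j)=n\Pr(N=j-1)$ gives $\mathbb E(n-N)_+=n\theta_n$. Hence $\bar n=n(1-\theta_n)$ and $\mathbb E(N-n)_+=n-\bar n$.

Given $\mathcal E$ and $N$, the mean of $g(z_i)$ is $P_ng$ for $i\le n$ and $Pg$ for $i>n$. Therefore
$$\mathbb E\Big[\sum_{i\le N}g(z_i)\,\Big|\,\mathcal E\Big]=\bar nP_ng+(n-\bar n)Pg,$$
which is the first claim. Jensen's inequality then gives the lower bound in the second.

For the upper bound, put $e(j)=\mathbb E\sup_t\sum_{i\le j}g_t(z_i)$. This is nondecreasing by Jensen's inequality. Also $e(j)/j$ is nonincreasing, because an average of $j$ terms is the mean of its leave-one-out averages. Thus $\mathbb E e(N)\le e(n)\,\mathbb E\max(1,N/n)=(1+\theta_n)e(n)$. Divide by $\bar n$. ∎

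## C Proofs for Section 4

We first compare the effect of a single example on the two processes. Throughout, $\Phi$ is nondecreasing and convex, and $\Phi'$ is its right derivative.

**Lemma 6.** Let $\psi$ be a monotone contraction and let $R,b\in\mathbb R^J$. Let $i$ attain $M=\max_jR_j$. Then
$$\Phi\Big(\max_j\{R_j+\psi(b_j)\}\Big)-\Phi'(M)\psi(b_i)\le\Phi\Big(\max_j\{R_j+b_j\}\Big)-\Phi'(M)b_i .$$

*Proof.* The function $\chi(t)=t-\psi(t)$ is nondecreasing and vanishes at zero. Let $l$ attain $M'=\max_j\{R_j+\psi(b_j)\}$. We may assume $b_l\ge b_i$, since otherwise $i$ also attains this maximum. Then
$$\chi(b_l)\ge\chi(b_i),\qquad M+\psi(b_i)\le M'\le M+\psi(b_l).$$
We claim that $\Phi'(M')\chi(b_l)\ge\Phi'(M)\chi(b_i)$. There are three cases.

- If $0\le b_i\le b_l$, then $M'\ge M$ and $\chi(b_l)\ge\chi(b_i)\ge0$.
- If $b_i\le0\le b_l$, the left side is nonnegative and the right side is nonpositive.
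- If $b_i\le b_l\le0$, then $M'\le M$ and $\chi(b_l)\le0$. So $\Phi'(M')\chi(b_l)\ge\Phi'(M)\chi(b_l)\ge\Phi'(M)\chi(b_i)$.

Since $R_l+b_l=M'+\chi(b_l)$, monotonicity and convexity of $\Phi$ give
$$\Phi\Big(\max_j\{R_j+b_j\}\Big)\ge\Phi(M')+\Phi'(M')\chi(b_l)\ge\Phi(M')+\Phi'(M)\chi(b_i).$$
This is the assertion. ∎

For an integrable $\mathbb R^J$-valued function $b$ and $s>0$, let $X_s(b)$ have the law of $\sum_{i\le K}b(z_i)-sPb$, where $K$ is an independent Poisson variable with mean $s$.

**Lemma 7.** Suppose that $\Phi$ is also Lipschitz, and put $F(R)=\Phi(\max_jR_j)$. Let $g=(g_1,\dots,g_J)$ be integrable, and let $\phi=(\psi(g_1),\dots,\psi(g_J))$. Then for every $R\in\mathbb R^J$,
$$\mathbb E F(R+X_n(\phi))\le\mathbb E F(R+X_n(g)).$$

*Proof.* Note that $|\phi|\le|g|$, so $\phi$ is integrable. For Lebesgue-almost every $R$, the maximum $M$ is attained at a unique index $i$ and $\Phi$ is differentiable at $M$. At such a point $\nabla F(R)=\Phi'(M)e_i$. Lemma 6 then gives, for every $z$,
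$$F(R+\phi(z))-\langle\nabla F(R),\phi(z)\rangle\le F(R+g(z))-\langle\nabla F(R),g(z)\rangle. \tag{7}$$

Let $F_\varepsilon(R)=\mathbb E F(R+\varepsilon G)$, where $G$ is standard Gaussian in $\mathbb R^J$. Because $F$ is Lipschitz, $F_\varepsilon$ has bounded first and second derivatives, and $F_\varepsilon\to F$ uniformly as $\varepsilon\to0$. By averaging, (7) holds for $F_\varepsilon$ at every $R$.

Fix $\varepsilon$ and $b\in\{\phi,g\}$. We expand $\mathbb E F_\varepsilon(R+X_s(b))-F_\varepsilon(R)$ for small $s$ according to the value of $K$.

- The event $K=0$ contributes $-s\langle\nabla F_\varepsilon(R),Pb\rangle+O(s^2)$, since the Hessian is bounded.
- The event $K=1$ contributes $sP[F_\varepsilon(R+b)-F_\varepsilon(R)]+O(s^2)$, since $F_\varepsilon$ is Lipschitz.
- The event $K\ge2$ contributes $O(s^2)$, since $F_\varepsilon$ is Lipschitz and $\mathbb E[K\mathbf 1_{K\ge2}]\le s^2$.

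All error terms are uniform in $R$. Together with (7), this gives a constant $c$ such that
$$\mathbb E F_\varepsilon(R+X_s(\phi))\le\mathbb E F_\varepsilon(R+X_s(g))+cs^2\qquad\text{for all }R\text{ and all }s\le1 .$$

For $m\ge n$, the variable $X_n(b)$ is distributed as a sum of $m$ independent copies of $X_{n/m}(b)$. Replace the copies for $\phi$ by copies for $g$ one at a time, conditioning on the others. The total error is at most $cn^2/m$. Let $m\to\infty$, and then $\varepsilon\to0$. ∎

**Proof of Theorem 2.** Suppose first that the family is finite and $\Phi$ is Lipschitz. By Lemma 5 and conditional Jensen's inequality, the left side of (5) is at most
$$\mathbb E\,\Phi\Big(\max_t\{\Xi_n\psi(g_t)-\pi_t\}\Big).$$
Lemma 7, applied with $\Phi(\cdot/\bar n)$ and $R=-\bar n\pi$, bounds this by the right side of (5).

A general $\Phi$ is an increasing limit of Lipschitz nondecreasing convex functions, obtained by continuing it linearly to the right of larger and larger points. A countable family is an increasing union of finite ones. Both limits pass through the expectations by monotone convergence, since every integrand has an integrable lower bound.

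The last assertion follows by taking $\Phi(s)=s$ and $\Phi(s)=(s-t)_+$. ∎

**Proof of Theorem 1.** We may assume $\mathbb E f(0,y)^2<\infty$. Define
$$\varphi_z(t)=\inf_w\big\{f(w,y)+(\langle a(z),w\rangle-t)_+\big\}.$$
This is an infimum of nonnegative, nonincreasing, 1-Lipschitz functions of $t$, so it has the same properties. It is measurable because $f$ is continuous in $w$. Moreover,
$$\varphi_z(\langle a(z),u\rangle)=f_\lambda^a(u,z)+\frac{|a(z)|^2}{4\lambda},\qquad \varphi_z(\langle a(z),u\rangle)\le f(u,y), \tag{8}$$
where the inequality follows by taking $w=u$.

Apply Theorem 2 with $\psi_z(t)=\varphi_z(0)-\varphi_z(t)$, $g_h=\langle a,h\rangle$, and $\pi_h=\lambda C_\delta(h)^2/n$. By (3) and Lemma 4, with probability at least $1-\delta$, every $h\in\mathcal F$ satisfies
$$(P-P_n)\varphi(g_h)\le(P-P_n)\varphi(0)+\frac{\lambda C_\delta(h)^2}{n}+\frac{\|a\|_2^2}{4\lambda}.$$
By (8), the left side is at least $L_{f_\lambda^a}(h)+\|a\|_2^2/4\lambda-\hat L_f(h)$.

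It remains to control $U=\varphi_z(0)$, which lies in $[0,f(0,y)]$. For $s>0$, the inequality $e^{-sU}\le1-sU+s^2U^2/2$ gives $\mathbb E e^{s(\mathbb E U-U)}\le e^{s^2\mathbb E U^2/2}$. Chernoff's bound yields $(P-P_n)\varphi(0)\le\epsilon_\delta$ with probability at least $1-\delta$. A union bound finishes the proof. ∎

**Proof of Lemma 1.** The first claim follows from $\langle a,w-u\rangle_+\le|a|^2/4\lambda+\lambda|w-u|^2$.

For the rest, fix $z$ and drop it from the notation. Let $p$ attain the infimum defining $f_\lambda(h^\sharp)$. The standard properties of the proximal point of a convex function are
$$p=h^\sharp+\frac{a}{2\lambda},\qquad -a\in\partial f(p),\qquad f_\lambda(h^\sharp)=f(p)+\frac{|a|^2}{4\lambda}. \tag{9}$$
For every $w$, the subgradient inequality gives
$$f(w)+\langle a,w-u\rangle_+\ge H(u):=f(p)+\langle a,p-u\rangle=f_\lambda(h^\sharp)+\frac{|a|^2}{4\lambda}-\langle a,u-h^\sharp\rangle. \tag{10}$$
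This proves the second claim.

The left side of (10) is also nonnegative, so it is at least $H(u)+(-H(u))_+$. If $f(y,y)=0$, the subgradient inequality at $y$ gives $f(p)\le\langle a,y-p\rangle$. Hence $-H(u)\ge\langle a,u-y\rangle$, which proves the last claim. ∎

## D Proofs for Section 5

**Proof of Corollary 1.** By (9), $|a|^2/4\lambda\le f_\lambda(h^\sharp,y)\le f(0,y)+\lambda|h^\sharp|^2$, so $a$ is square-integrable. Using $p$ in the infimum defining $f_\lambda(u)$ gives
$$f_\lambda(u)\le f_\lambda(h^\sharp)-\langle a,u-h^\sharp\rangle+\lambda|u-h^\sharp|^2 .$$
Apply this at $h^\sharp+t(h-h^\sharp)$, take expectations, and let $t\downarrow0$. Optimality of $h^\sharp$ gives $\mathbb E\langle a,h-h^\sharp\rangle\le0$ for $h\in\mathcal F$. By Lemma 1,
$$L_{f_\lambda^a}(h)\ge L_{f_\lambda}(h^\sharp)+\mathbb E\langle a,h-y\rangle_+ .$$
Now apply Theorem 1. ∎

**Proof of Corollary 2.** Take $\psi(t)=(\ell(0)-\ell(t))/M$ and $g_h=yh(x)$. Then $L_f(h)-\hat L_f(h)=M(P_n-P)\psi(g_h)$, and Theorem 2 applies. For a kernel ball, the supremum on the right is $B\|\Xi_n(yK(x,\cdot))\|$. Its second moment is $B^2n\,\mathbb E K(x,x)/\bar n^2$. ∎

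**Proof of Lemma 2.** For depth one, $S_1=|X_n(ax)|/\bar n$. The vector $X_n(ax)$ is centered, and its cumulants of order two and higher are $n$ times the corresponding moments of $ax$. Hence
$$\mathbb E|X_n(ax)|^2=n\operatorname{Tr}\Sigma_a,\qquad \operatorname{Var}|X_n(ax)|^2=2n^2\operatorname{Tr}(\Sigma_a^2)+n\,\mathbb E a^4|x|^4. \tag{11}$$

Let $D\ge2$ and $\|h\|\le1$. By homogeneity, we may assume that every layer has Frobenius norm at most one. Normalizing the rows of $W_{D-1}$ and applying Cauchy–Schwarz, we can write $h=\sum_l\alpha_l\,\mathrm{relu}(h_l)$. Here $\sum_l|\alpha_l|\le1$, and each $h_l$ has depth $D-1$ and norm at most one. Therefore
$$S_D\le\max(S^+,S^-),\qquad S^\pm=\sup_{h'}\Xi_n\big(\pm a\,\mathrm{relu}(h')\big),$$
where $h'$ ranges over the unit ball at depth $D-1$.

For any real $c$, the quantity $c\,\mathrm{relu}(u)$ equals $\max(cu,0)$ if $c\ge0$ and $\min(cu,0)$ if $c<0$. Both are monotone contractions of $cu$. Theorem 2 has $P_n-P$ on its left side, so here we use the Poisson comparison of Lemma 7 directly, extended by the same two monotone limits. With $\Phi(s)=((s_+)^2-t)_+$, it gives $\mathbb E\Phi(S^\pm)\le\mathbb E\Phi(S_{D-1})$. Since $\Phi\ge0$,
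$$\mathbb E(S_D^2-t)_+\le2\,\mathbb E(S_{D-1}^2-t)_+ .$$
By induction, $T_\delta(S_D^2)\le T_{2^{1-D}\delta}(S_1^2)$. Lemma 4 and (11) now give the first claim.

For the second, homogeneity and maximization over $\|h\|$ give
$$\sup_h\Big\{\Xi_n(ah)-\frac{\lambda\|h\|^2V_\delta}{n\|a\|_2^2}\Big\}\le\frac{\|a\|_2^2}{4\lambda}\cdot\frac{nS_D^2}{V_\delta}.$$
Applying $T_\delta$ proves (3). ∎

## E Proofs for Section 6

**Proof of Theorem 3.** Let $\varphi_h=\langle r,y-h(x)\rangle_+$ and $Z=\sup_{h\in\mathcal F}(P-P_n)\varphi_h$. Apply Theorem 2 with
$$g_h=\langle r,h\rangle,\qquad\psi_z(t)=\langle r,y\rangle_+-(\langle r,y\rangle-t)_+ .$$
Since $(P-P_n)\langle r,y\rangle_+$ has mean zero, we obtain $\mathbb E Z\le\sigma\mathcal R_n(\mathcal F)$.

Optimality of $h^\sharp$ gives $\mathbb E\langle r,h-h^\sharp\rangle\le0$ on $\mathcal F$. Using $t_+=t+(-t)_+$, we get
$$P\varphi_h=\sigma^2-\mathbb E\langle r,h-h^\sharp\rangle+\Gamma(h)\ge\sigma^2+\Gamma(h).$$
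By Cauchy–Schwarz, $P_n\varphi_h\le(P_n|r|^2)^{1/2}\hat L(h)^{1/2}$. Evaluating the supremum at $\hat h$ on $A$, and at $h_0$ on $A^c$, gives
$$Z\ge\big(\sigma^2+\Gamma(\hat h)\big)\mathbf 1_A-\sqrt{\eta\,P_n|r|^2}-\big|(P-P_n)\varphi_{h_0}\big| .$$
The last two terms have expectations at most $\sigma\sqrt\eta$ and $\tau/\sqrt n$. Take expectations and rearrange. ∎

**Proof of Lemma 3.** With $v=h(x)-h^\sharp(x)$, we have $\langle r,h(x)-y\rangle=\langle r,v\rangle-|r|^2$. Given $x$, the mean of its positive part is at least $q\,\Omega(|v|)$, where
$$\Omega(t)=\int_{|u|\le\rho}(tu_1-|u|^2)_+\,du .$$
The function $\Omega$ is convex and $\Omega(0)=0$. For $0\le t\le\rho$, the integrand vanishes outside $\{|u|\le t\}$, so scaling gives $\Omega(t)=c_kt^{k+2}$. In dimension one, $c_1=\int_0^1(u-u^2)\,du=1/6$. For $t\ge\rho$, convexity gives $\Omega(t)\ge c_k\rho^{k+1}t$. Finally, Jensen's inequality over $x$ gives $\Gamma(h)\ge q\,\Omega(\Delta(h))$. ∎

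In both corollaries, $\sigma$ is bounded above by the moment assumption and bounded away from zero by the no-gap assumption. By Theorem 3 with $\eta=0$ and Lemma 3, it suffices to find a deterministic ball $\mathcal F_n$ such that
$$\Pr(\hat h\text{ interpolates and lies in }\mathcal F_n)\to1,\qquad\sigma\mathcal R_n(\mathcal F_n)\le\sigma^2+o(1),\qquad\tau=O(1). \tag{12}$$

**Proof of Corollary 3.** The image of the unit ball under $h\mapsto(h(x_i))_{i\le n}$ is convex, with support function $\|\cdot\|_*$. On the event in the first condition, it therefore contains the open Euclidean ball of radius $\kappa_n$. Fitting the residuals and adding $h^\sharp$ shows that the infimal norm of an interpolator is at most
$$\|h^\sharp\|+\frac{|(r_i)_{i\le n}|}{\kappa_n}=(\sigma+o_P(1))\frac{\sqrt n}{\kappa_n}.$$
So there is a deterministic radius $B_n=(\sigma+o(1))\sqrt n/\kappa_n$ whose ball $\mathcal F_n$ satisfies the first part of (12).

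For large $n$ this ball contains $h^\sharp$, so we may take $\tau^2=\mathbb E|r|^4$. Since $\mathbb E\langle r,h\rangle=0$ on $\mathcal H$, Lemma 5 gives
$$\sigma\mathcal R_n(\mathcal F_n)\le(1+o(1))\frac{B_n}{n}\,\mathbb E\|(r_i)_{i\le n}\|_*\le\sigma^2+o(1).\qquad∎$$

**Proof of Corollary 4.** We first bound the norm. Let $\xi_i=y_i-h_0(x_i)$. These variables have second moment $\sigma^2+o(1)$ and bounded fourth moment. Hence
$$\frac1n\sum_{i\le n}\xi_i^2=\sigma^2+o_P(1),\qquad s:=\max_{i\le n}|\xi_i|=O_P(n^{1/4}).$$
By the first assumption, with probability tending to one there is a vector $w$ with $\langle w,x_i\rangle=\xi_i$ for all $i$ and $|w|\le(\sigma+o_P(1))\sqrt n$.

For $D=1$, the predictor $h_0+\langle w,\cdot\rangle$ interpolates. For $D\ge2$, so does
$$h_0(x)+\mathrm{relu}\langle w+se,x\rangle-\mathrm{relu}\langle se,x\rangle .$$
The last two terms are networks of depth $D$ and width one. Their norms are $|w+se|$ and $s|e|$, and $s|e|=o_P(\sqrt n)$.

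To add networks of depth $D\ge2$, rescale each so that all its layers have equal Frobenius norm, and run them in parallel. Squared Frobenius norms add in each layer, so $\|\cdot\|^{2/D}$ adds. At every depth we thus have an interpolator of norm at most $(\sigma+o_P(1))\sqrt n$.

Choose $B_n=(\sigma+o(1))\sqrt n$ so that its ball $\mathcal F_n$ satisfies the first part of (12). This ball contains $h_0$ for large $n$, and $\tau=O(1)$ by Cauchy–Schwarz.

We next bound the complexity, using Lemma 2 with $a=r$ and $\delta=1$. Since $|x|\le1$, we have $\operatorname{Tr}\Sigma_r\le\sigma^2$. Let $\mu$ be the smallest eigenvalue of the Gram matrix. Testing it on $(1,\pm1,0,\dots,0)/\sqrt2$ gives $|\langle x_1,x_2\rangle|\le1-\mu$. By Cauchy–Schwarz and bounded convergence,
$$\operatorname{Tr}(\Sigma_r^2)=\mathbb E\big[r_1^2r_2^2\langle x_1,x_2\rangle^2\big]\le\mathbb E r^4\,\big(\mathbb E\langle x_1,x_2\rangle^4\big)^{1/2}\to0 .$$
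Thus $V_1\le\sigma^2+o(1)$, and
$$\sigma\mathcal R_n(\mathcal F_n)=B_n\,\mathbb E S_D\le B_n\sqrt{V_1/n}\le\sigma^2+o(1).\qquad∎$$

## F Proofs for Section 7

By reflection, we may assume $v\ge0$. Put $m=n^3$ and identify predictors with vectors in $\mathbb R^m$. We use the following convex function and its conjugate:
$$c(u)=\begin{cases}u^2/2,&u<0,\\0,&0\le u\le v,\\(u^2-v^2)/2,&u>v,\end{cases}\qquad c^*(s)=\begin{cases}s^2/2,&s<0,\\sv,&0\le s\le v,\\(s^2+v^2)/2,&s>v.\end{cases}$$
They satisfy
$$s^2/2\le c^*(s)\le s^2+v|s|,\qquad c(s)+c^*(s)=s^2+(s(v-s))_+ . \tag{13}$$
Let $I(h)=\bar n^{-1}\sum_{j\le m}c(h_j)$.

**Lemma 8.** Let $p=p(y)$ have mean zero and finite variance. Then
$$W_n:=\sup_{h\in\mathbb R^m}\{\Xi_n(ph)-I(h)\}$$
converges to $\mathbb E c^*(p)$ in $L_1$. Also $\mathbb E W_n\ge\mathbb E p^2/2$.

*Proof.* Let $\zeta_j$ be the sum of $p(y_i)$ over the indices $i\le N$ with $x_i=j$. Then $W_n=\bar n^{-1}\sum_jc^*(\zeta_j)\ge0$. The lower bound on $\mathbb E W_n$ follows from (13), since $\sum_j\mathbb E\zeta_j^2=n\,\mathbb E p^2$.

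With probability at least $1-n^2/2m$, the inputs $x_1,\dots,x_N$ are distinct. On that event $W_n=\bar n^{-1}\sum_{i\le N}c^*(p(y_i))$. So $W_n\to\mathbb E c^*(p)$ in probability.

The number of terms in $\zeta_1$ is Poisson with mean $t=n/m$. By (13), two or more terms contribute $O(t^2)$ to $\mathbb E c^*(\zeta_1)$. Hence $\mathbb E c^*(\zeta_1)=t\,\mathbb E c^*(p)+O(t^2)$, and $\mathbb E W_n\to\mathbb E c^*(p)$. Scheffé's lemma gives convergence in $L_1$. ∎

**Proof of Theorem 4.** The training inputs are distinct with probability tending to one. When they are not, set $\hat h\equiv v$.

*Part (a).* Let $p=a/2\lambda$ be the proximal point in (9). It has mean zero and finite variance. On $\mathcal F=\mathbb R^m$, define $C_\delta$ by
$$\frac{C_\delta(h)^2}{n}=2I(h)+2T_\delta(W_n)-\mathbb E p^2 .$$
This is nonnegative by Lemmas 4 and 8. The supremum in (3) equals $2\lambda(W_n-T_\delta(W_n))+\lambda\,\mathbb E p^2$. Since $\lambda\,\mathbb E p^2=\|a\|_2^2/4\lambda$, condition (3) holds with equality.

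We next find a minimizer $w=w(y)$ of $u\mapsto f(u,y)+(a(u-v))_+$.

- If $p\notin[0,v]$, then $a(p-v)>0$, and $w=p$ attains the lower bound (10).
- If $p\in[0,v]$, then $a\ge0$. Since $-a\in\partial f(p)$, the function $f$ is nonincreasing to the left of $p$, and $f(u)+au$ is nondecreasing to the right of $p$. So a minimizer lies in $[p,v]$, and we take the smallest one there.

In both cases $c(w)=c(p)$ and $(a(w-v))_+=2\lambda(p(p-v))_+$. Using $\mathbb E p=0$, we obtain
$$\mathbb E f_\lambda^a(v,z)=\mathbb E f(w,y)+2\lambda\,\mathbb E\big[p^2+(p(v-p))_+\big]-\lambda\,\mathbb E p^2. \tag{14}$$
Here $f(w,y)\le f(0,y)+|a|v$ is integrable.

Let $\hat h(x_i)=w(y_i)$, and let $\hat h=v$ elsewhere. Since $c(v)=0$, the law of large numbers gives $I(\hat h)\to\mathbb E c(p)$ and $\hat L_f(\hat h)\to\mathbb E f(w,y)$ in probability. Lemmas 4 and 8 give $T_\delta(W_n)\to\mathbb E c^*(p)$. By (13), $\hat L_f(\hat h)+\lambda C_\delta(\hat h)^2/n$ converges to the right side of (14).

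*Part (b).* Take $p=y$. Let $\hat h(x_i)=y_i$, and let $\hat h=v$ elsewhere. Then $I(\hat h)\to\mathbb E c(y)$ in probability. For a suitable positive sequence $\varepsilon_n\to0$, the convex class
$$\mathcal F_n=\{h:I(h)\le\mathbb E c(y)+\varepsilon_n\}$$
therefore contains $\hat h$ with probability tending to one. It also contains $0$. By Lemma 8 and (13),
$$\sigma\mathcal R_n(\mathcal F_n)\le\mathbb E W_n+\mathbb E c(y)+\varepsilon_n\longrightarrow\sigma^2+\gamma(v).$$
Finally, $\hat h=v$ on at least $m-n$ inputs, so $\Gamma(\hat h)\ge(1-n/m)\gamma(v)$. ∎

**Proof of Corollary 5.** The function $\gamma(v)=\mathbb E(\xi(v-\xi))_+$ is convex and vanishes at zero. The second statement says exactly that $\gamma(v)>0$ for all $v\ne0$.

Suppose it holds. Fix $t>0$ and put $\alpha=\min\{\gamma(t),\gamma(-t)\}/t>0$. By convexity, $\gamma(v)\ge\alpha|v|$ for $|v|\ge t$. Since $\Gamma(h)=\mathbb E_x\gamma(h(x)-h^\sharp(x))$, we get $\Delta(h)\le t+\Gamma(h)/\alpha$. Theorem 3 with $h_0=h^\sharp$ gives $\Gamma(\hat h)\to0$ in probability. As $t$ is arbitrary, the first statement follows.

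If instead $\gamma(v)=0$ for some $v\ne0$, Theorem 4(b) gives classes with $\mathcal R_n\le\sigma+o(1)$ and interpolators with $\Delta(\hat h)\ge|v|-o(1)$. So the first statement fails. ∎
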